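# The Oracle Complexity of Tropical Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient evaluations are needed to minimize a Lipschitz, tropically quasi-convex function on $\mathbb R^N/\mathbb R\mathbf 1$. For deterministic methods and accuracy $\epsilon\le N^{-1-\alpha}$, with $\alpha>0$ fixed, the answer is $\Theta(N^2\log(1/\epsilon))$. This is a factor of $N$ more than in classical convex optimization, and it is attained by querying tropical medians. Up to a factor of $\log N$, the lower bound holds for randomized methods on tropical linear regression itself. On that problem, tropical descent is optimal for $\epsilon\ge 1/N$. Polynomially many parallel evaluations reduce the number of rounds by at most a polylogarithmic factor. As an application, we find the oracle complexity of classical conic feasibility when the scales of the variables are unknown.

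**Keywords:** tropical quasi-convexity; oracle complexity; tropical linear regression; tropical median.

## 1 Introduction

Classical convexity is built from weighted averages, while *tropical convexity* is built from translations and coordinate-wise minima (Develin and Sturmfels, 2004). It appears in the statistics of phylogenetic trees and in mean payoff games. Several loss functions from these areas have tropically convex sub-level sets without being classically convex. The main example is tropical linear regression (Akian et al., 2023).

Talbut and Monod (2024) introduced *tropical descent* for such functions. They proved convergence to a global minimum for one-sample problems, at the rate $O(1/\sqrt m)$ of classical descent. They asked how far global solvability extends, and suggested gradient methods as a tool for large mean payoff games. Classically, the limits of gradient methods are known: at high accuracy, $\Theta(N\log(1/\epsilon))$ evaluations are necessary and sufficient (Nemirovski and Yudin, 1983). In this paper we prove the tropical counterpart.

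We first show that $O(\min\{N/\epsilon,\ N^2\log(1/\epsilon)\})$ evaluations suffice. Our main results are the following lower bounds, stated up to constant factors.

| Methods | Objectives | Accuracy | Lower bound |
|---|---|---|---|
| Deterministic | Quasi-convex location problems | $\epsilon\le N^{-1-\alpha}$ | $N^2\log(1/\epsilon)$ calls |
| Randomized | Tropical linear regression | $\epsilon\le 1/128$ | $\min\{N/\epsilon,\ N^2\log(1/\epsilon)/\log N\}$ calls |
| Randomized, $N^{O(1)}$ calls per round | Tropically quasi-convex | $\epsilon\le 1/N$ | $N^2\log(1/\epsilon)/\log^3N$ rounds |

An approximate minimizer is described by $O(N\log(1/\epsilon))$ bits, so these bounds cannot come from counting the possible answers. In the worst case, a tropical gradient is worth only about $1/N$ bits.

The closest earlier work concerns fixed points of $\ell_\infty$-contractions. Chen, Li and Yannakakis (2024) find them with polynomially many queries at balanced points of a candidate set, and Haslebacher et al. (2025) extend this using centerpoints. Our upper bound follows their approach. Quasi-polynomial time algorithms are now known (Soleymani and Farina, 2026), and arXiv:2612.42286 describes a polynomial time algorithm due to OpenAI. These methods evaluate a whole dynamic programming operator, which is more informative than a gradient (Remark 8). The lower bounds for that model in arXiv:2612.31196 are at most linear in the dimension. For classical convex and submodular functions, parallel lower bounds were developed by Nemirovski (1994), Bubeck et al. (2019) and Chakrabarty, Chen and Khanna (2021). Those bounds are sublinear in the dimension.

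Section 2 fixes the function class and the oracle model. Section 3 presents median descent and the upper bounds. Section 4 proves the three lower bounds and the application to conic feasibility. Section 5 discusses limitations and open questions.

## 2 Background and Preliminaries

We write $[N]=\{1,\dots,N\}$ and use natural logarithms.

### 2.1 Tropical Geometry

The *tropical projective torus* $\mathbb R^N/\mathbb R\mathbf 1$ carries the norm $\|t\|_{\rm tr}=\max_it_i-\min_it_i$. Its unit ball $\mathbb B$ is the image of $[0,1]^N$. We treat functions on the torus as functions on $\mathbb R^N$ which are invariant under adding multiples of $\mathbf 1$. The coordinate-wise minimum is denoted by $\wedge$.

**Definition 1 (Sector).** The $j$th *sector* at $t$ is
$$S_j(t)=\{y:\ y_j-t_j=\min_i(y_i-t_i)\}.$$

### 2.2 Tropically Quasi-Convex Problems

A function is *tropically quasi-convex* if its sub-level sets are min-tropically convex. Equivalently, $f(s\wedge t)\le\max\{f(s),f(t)\}$ for all $s,t\in\mathbb R^N$. We write $\partial f$ for the Clarke derivative. Its elements have coordinate sum zero, so every nonzero element has a negative coordinate.

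**Definition 2 (Admissible Function).** A function $f$ on the torus is *admissible* if it is tropically quasi-convex, it is $1$-Lipschitz for $\|\cdot\|_{\rm tr}$, and $\partial f(t)=\{0\}$ only at global minimizers. A point $t$ is an *$\epsilon$-solution* if $f(t)\le\min_{\mathbb B}f+\epsilon$, where $0<\epsilon\le1$.

The last condition on $f$ excludes plateaus, but allows valleys of non-global local minima. Other Lipschitz constants and radii are handled by rescaling $\epsilon$.

A *min-tropical location problem* (Comăneci, 2024) has an objective $g(h_1,\dots,h_K)$, where
$$h_k(t)=\gamma_k\big(t-x_k-\min_i(t_i-x_{ki})\mathbf 1\big)$$
and $g,\gamma_k$ are non-decreasing in each coordinate. Comăneci shows that it has a minimizer in the max-tropical convex hull of the data $x_k$. For data in $\mathbb B$, an $\epsilon$-solution is therefore within $\epsilon$ of the global minimum.

**Definition 3 (Constraint).** A *constraint* is a function $v(t)=\varphi(t)-t_j$, where $\varphi$ is built by finitely many minima and maxima from terms $t_i+c$ with $i\neq j$.

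A constraint is piecewise linear with gradients $e_i-e_j$, so it is $1$-Lipschitz. It is tropically quasi-convex because $\varphi(s\wedge t)\le\min\{\varphi(s),\varphi(t)\}$. The basic example is
$$v_{x,j}(t)=\min_{i\ne j}(t_i-x_i)-(t_j-x_j).$$
The quantity $\max_jv_{x,j}(t)\ge0$ is the difference between the two largest entries of $x-t$. Hence the objective of *tropical linear regression* on a finite dataset $X$ is the admissible function
$$f_X(t)=\max_{x\in X}\max_{j\in[N]}v_{x,j}(t).$$

### 2.3 Oracle Complexity

**Definition 4 (Oracles).** A *gradient oracle* returns $f(t)$ and an element of $\partial f(t)$, which is nonzero unless $\partial f(t)=\{0\}$. The choice depends only on $t$ and on the germ of $f$ at $t$, that is, on its values arbitrarily near $t$. The *local oracle* returns the entire germ.

A method chooses its queries anywhere in the torus, with unrestricted computation between them. It *succeeds* if one of its queries is an $\epsilon$-solution. A separate output can be counted as one more query. This model includes classical descent, tropical descent, Adam and tropical Adamax.

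## 3 Descent with the Tropical Median

### 3.1 Proposed Method

A negative coordinate of a gradient rules out a whole sector.

**Lemma 5.** *Let $f$ be admissible, and let $g\in\partial f(t)$ have $g_j<0$. Then $f(y)\ge f(t)$ for all $y\in S_j(t)$.*

*Proof.* Suppose $y\in S_j(t)$ and $f(y)<f(t)$. After lowering $y_j$ slightly, we may assume that $j$ is the only minimizer of $y_i-t_i$. Both properties persist when $t$ is replaced by any nearby $t'$.

Choose the representative of $y$ with $y_j=t'_j$. Then $y\wedge(t'+se_j)=t'$ for $s>0$. Since $f(y)<f(t')$, quasi-convexity gives $f(t'+se_j)\ge f(t')$. Thus $\partial_jf\ge0$ at all points of differentiability near $t$, contradicting $g_j<0$. ∎

We therefore look for a point at which every sector is large. A *tropical median* of a finite nonempty set $\Theta\subset\mathbb R^N$ is a minimizer of
$$F(t)=\frac1{|\Theta|}\sum_{\theta\in\Theta}\max_i(t_i-\theta_i)-\frac1N\sum_it_i .$$
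It exists because $F$ is coercive on the torus. The following balance property is due to Comăneci and Joswig (2024).

**Lemma 6.** *If $t$ is a tropical median of $\Theta$, then $|\Theta\cap S_j(t)|\ge|\Theta|/N$ for every $j$.*

*Proof.* The right derivative of $F$ in the direction $e_j$ is $|\Theta\cap S_j(t)|/|\Theta|-1/N$, and it is non-negative at a minimizer. ∎

**Algorithm 1 (Median Descent).** Start with $\Theta=\epsilon\mathbb Z^N\cap[0,1]^N$. While $\Theta\neq\emptyset$:

1. Query a tropical median $t$ of $\Theta$, obtaining a gradient $g$. Stop if $g=0$.
2. Choose $j$ with $g_j<0$ and remove $S_j(t)$ from $\Theta$.

### 3.2 Convergence Guarantees

A step of tropical descent adds the step size to every coordinate in which the gradient is negative. The argument for part (i) below is the one used for value iteration in energy games (Brim et al., 2011).

**Theorem 7.** *Let $f$ be admissible, with any gradient oracle.*

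*(i) Tropical descent from $0$ with constant step size $\epsilon$ succeeds within $N/\epsilon$ calls.*

*(ii) Median descent succeeds within $N^2\log(1+1/\epsilon)+1$ calls.*

*Proof.* Represent a minimizer over $\mathbb B$ in $[0,1]^N$ with smallest coordinate $0$, and round it down to $\theta\in\epsilon\mathbb Z^N$. Then $\theta$ is an $\epsilon$-solution. At any unsuccessful query $t$, we have $f(t)>f(\theta)$ and $g\ne0$. By Lemma 5, $\theta\notin S_j(t)$ whenever $g_j<0$.

(i) The iterates lie in $\epsilon\mathbb Z^N$. If an unsuccessful iterate satisfies $t\le\theta$ and $g_j<0$, then $\theta_j-t_j>\min_i(\theta_i-t_i)\ge0$. The next iterate is therefore also at most $\theta$. Each step raises the coordinate sum by at least $\epsilon$, so at most $(N-1)/\epsilon$ queries precede the first success.

(ii) An unsuccessful query leaves $\theta$ in $\Theta$. By Lemma 6, after $m$ such queries,
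$$1\le|\Theta|\le e^{-m/N}(1+1/\epsilon)^N.\qquad∎$$

**Remark 8.** Suppose a stronger oracle returned a set $I\subset[N]$ containing every maximizer and no minimizer of $\theta_i-t_i$. Query a Fermat–Weber point of $\Theta$, that is, a minimizer of $\sum_\theta\|t-\theta\|_{\rm tr}$. In the direction $\mathbf 1_I$, the distance to each candidate consistent with $I$ has derivative $-1$, and every other distance has derivative at most $1$. At most half of the candidates survive, so $O(N\log(1/\epsilon))$ calls suffice. This is a tropical form of the balanced point argument of Chen, Li and Yannakakis. We now show that gradients cannot match it.

## 4 Lower Bounds

Throughout this section $N$ is sufficiently large, and $c$ denotes a positive absolute constant.

### 4.1 Deterministic Methods

We first construct objectives which hide every constraint after the first violated one. Given constraints $v_1,\dots,v_n$, let $\sigma(s)=1/(1+e^{-s})$ and define
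$$f=\max_{k\le n}\psi_k(v_k),\qquad \psi_k(s)=\min\Big\{\max(s,0),\ \epsilon\Big(2-\frac{k-\sigma(s)}n\Big)\Big\}.\tag{1}$$

**Lemma 9.** *The function (1) is admissible. Suppose that some $\theta\in\mathbb B$ has $v_k(\theta)\le0$ for all $k$. If $v_k(t)\ge2\epsilon$, then $t$ is not an $\epsilon$-solution, and $f=\max_{l\le k}\psi_l(v_l)$ near $t$.*

*Proof.* Each $\psi_k$ is non-decreasing and $1$-Lipschitz, so $f$ is tropically quasi-convex and $1$-Lipschitz. Its zeros are global minimizers. Near a point where $f>0$, it is a continuous selection of finitely many smooth functions with gradients bounded away from zero. It therefore has a nonzero limiting gradient there, and is admissible.

We have $f(\theta)=0$. If $v_k(t)\ge2\epsilon$, then near $t$,
$$\psi_k(v_k)>\epsilon(2-k/n)\ge\epsilon .$$
For $l>k$, we have $\psi_l<\epsilon(2-k/n)$ everywhere. ∎

An adversary would like to answer each query with the sector containing the fewest candidates. The difficulty is that it must also discard candidates *near* that sector, and a candidate can be near many sectors at once. We show that frequent near-ties can be exchanged for a reduction of dimension. This is a density increment argument in the spirit of Raz and McKenzie (1999).

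**Lemma 10.** *Let $q\ge2$, $M$ and $n$ be integers with*
$$N\ge4(q+1),\qquad M\ge4N^{1+3/(q-1)},\qquad n\le\frac{N^2\log M}{8q(q+1)}.$$
*There is a rule which answers successive points $t_1,\dots,t_n$ with indices $j_1,\dots,j_n$, such that some $\theta\in\{0,\frac1M,\dots,\frac{M-1}M\}^N$ satisfies $v_{t_k,j_k}(\theta)\le-1/M$ for all $k$.*

*Proof.* We maintain a set $\Theta$ of candidates, initially the whole grid, and a set $A$ of active coordinates, initially $[N]$. For the current point $t$, put
$$E(\theta)=\Big\{j\in A:\ \theta_j-t_j<\min_{i\in A}(\theta_i-t_i)+\tfrac1M\Big\}.$$
The rule has two steps.

1. *Reduction.* Suppose more than a fraction $1/N$ of $\Theta$ has $|E(\theta)|>q$. Then some set $J\subset A$ of size $q+1$ is contained in $E(\theta)$ for at least a fraction $N^{-q-2}$ of $\Theta$. Keep only these candidates and delete $q$ elements of $J$ from $A$. Recompute $E$, and repeat while possible.
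2. *Answer.* Return an index $j\in A$ which lies in $E(\theta)$ for the fewest candidates, and discard those candidates.

Every survivor has $v_{t,j}(\theta)\le-1/M$. It remains to show that $\Theta$ stays nonempty.

Consider any moment at which $p$ reductions have occurred and all answers so far were given with $|A|\ge N/2$. At each answer, the mean of $|E(\theta)|$ was at most $q+1$. The discarded fraction was therefore at most $2(q+1)/N\le1/2$, and
$$|\Theta|\ge M^N\,N^{-(q+2)p}\,e^{-4(q+1)n/N}.\tag{2}$$

In a reduction, each integer $M(\theta_j-\theta_i)$ with $i,j\in J$ is confined to a fixed open interval of length $2$. Given the retained coordinate of $J$, each deleted coordinate thus has at most two values. Undoing the reductions in reverse order gives
$$|\Theta|\le M^{N-qp}\,2^{qp}.\tag{3}$$

Our hypothesis implies $M^{q-1}\ge2^qN^{q+2}$. Comparing (2) and (3), we obtain $M^p\le e^{4(q+1)n/N}$, and so $qp\le N/2$. By induction, $|A|\ge N/2$ at all times. Hence (2) holds at the end, and $\Theta\ne\emptyset$. ∎

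**Theorem 11.** *Fix $\alpha>0$. There is $c_\alpha>0$ such that, for all large $N$ and all $\epsilon\le N^{-1-\alpha}$, every deterministic method needs at least $c_\alpha N^2\log(1/\epsilon)$ calls to the local oracle on some admissible min-tropical location problem. Median descent is therefore optimal up to a factor depending only on $\alpha$.*

*Proof.* Choose $q\geq 2$ with $3/(q-1)\le\alpha/2$, let $M=\lfloor1/(2\epsilon)\rfloor$, and take the largest $n$ allowed by Lemma 10. At the $k$th query $t_k$, obtain $j_k$ from that lemma and set
$$v_k=v_{t_k,j_k}+1/M .$$
Return the germ of $\max_{l\le k}\psi_l(v_l)$ at $t_k$.

Let $f$ be the resulting function (1). Lemma 10 supplies $\theta\in\mathbb B$ with $v_k(\theta)\le0$ for all $k$, while $v_k(t_k)=1/M\ge2\epsilon$. By Lemma 9, all $n$ answers are correct for $f$ and no query succeeds.

Finally, $f$ is a location problem with $g=\max$, data $x_k=t_k+e_{j_k}/M$, and $\gamma_k(z)=\psi_k(\min_{i\ne j_k}z_i)$. ∎

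### 4.2 Tropical Linear Regression

Against a randomized method, the objective must be fixed in advance. A regression objective also has no small slopes with which to imitate (1). We instead encode the hidden point by a random word.

Let $H=\lfloor N/16\rfloor$. A word $\omega\in[N]^D$ is *spaced* if equal letters are at least $2H$ positions apart. Given weights $w_1\ge\dots\ge w_D>0$, with $w_k=0$ for $k>D$, define
$$\theta(\omega)=-\sum_{k\le D}w_ke_{\omega_k},\qquad W_k=\sum_{m\ge0}w_{k+2Hm}.$$
The sequence $W_k$ is non-increasing. In a spaced word, the occurrences of any one letter at positions $k$ or later have total weight at most $W_k$.

**Lemma 12.** *For $\epsilon\le1/128$, there are weights with $D\ge4$ and*
$$D\ge c\min\Big\{\frac1\epsilon,\ \frac{N\log(1/\epsilon)}{\log N}\Big\},$$
*such that*
$$W_1\le\tfrac18,\qquad w_k\ge W_{k+1}+W_{k+H}+4\epsilon\quad(k\le D).\tag{4}$$
*If $\epsilon\le1/N$, then also $D\ge\lfloor N/32\rfloor$.*

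*Proof.* If $\epsilon\ge N^{-4}$, take $D=\min\{H,\lfloor1/(32\epsilon)\rfloor\}$ and $w_k=4\epsilon(D+1-k)$. Then $W_k=w_k$ and $W_{k+H}=0$, which gives (4).

If $\epsilon<N^{-4}$, let $\lambda=N^{-1/H}$, so that $\lambda\le1-3/N$ for large $N$. Take $w_k=\lambda^k/16$ for
$$k\le D=\big\lfloor H\log(1/(64N\epsilon))/\log N\big\rfloor .$$
Then $W_1\le1/8$, and
$$W_{k+1}+W_{k+H}\le w_k\,\frac{\lambda+1/N}{1-N^{-2}}\le w_k\Big(1-\frac1N\Big).$$
The choice of $D$ gives $w_k/N\ge4\epsilon$, proving (4). The bounds on $D$ follow from $64N\le\epsilon^{-1/2}$. ∎

At points where $f_X$ is not differentiable, we fix a tie-breaking rule. The oracle returns the gradient of $f_X$ at $t+(s,s^2,\dots,s^N)$ for all sufficiently small $s>0$. This is well defined because $f_X$ is piecewise linear and the curve lies in no hyperplane.

**Theorem 13.** *Let $\epsilon\le1/128$. Suppose a randomized method using this gradient oracle succeeds with probability at least $2/3$ on $f_X$, for every finite nonempty $X\subset\mathbb B$. Then its worst-case number of calls is at least*
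$$c\,\min\Big\{\frac N\epsilon,\ \frac{N^2\log(1/\epsilon)}{\log N}\Big\}.$$
*In particular, tropical descent is optimal up to a constant factor for $\epsilon\ge1/N$.*

*Proof.* Take the weights of Lemma 12. Draw a spaced word $\omega$ by choosing each letter uniformly from those absent from the previous $2H-1$ positions. There are always at least $7N/8$ choices. Write $\theta=\theta(\omega)$.

A *probe* is a pair $(\omega',j)$ consisting of a spaced word and an index. Its *score* is the function $v_{\theta(\omega'),j}$. Call position $k$ *expected* by the probe if the letter $\omega_k$ occurs in $\omega'$ at a position in $[k-H,k+H]$.

If $\omega'\neq\omega$, let $k_0$ be the first position at which the words differ. The probe is *rejected at position $k$* if:

- $k$ is the first position in $[k_0,k_0+H)$ with $\omega_k=j$; and
- all positions before $k$ are expected.

If $\omega'=\omega$, the probe is rejected at position $D$. In both cases, rejection at position $k$ is determined by $\omega_1,\dots,\omega_k$. A probe which is never rejected is *accepted*.

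**Claim 14.** *An accepted probe has score at most $-4\epsilon$ at $\theta$.*

*Proof.* Let $z=\theta-\theta(\omega')$. Positions before $k_0$ cancel in $z$.

Suppose $j$ does not occur in $\omega$ within $[k_0,k_0+H)$. Take $i=\omega_{k_0}\ne j$. Since $\omega'_{k_0}\ne i$,
$$z_i\le-w_{k_0}+W_{k_0+1},\qquad z_j\ge-W_{k_0+H}.$$

Otherwise, let $k$ be the first such occurrence of $j$. Positions before $k_0$ are expected, so some $l\in[k_0,k)$ is unexpected. Take $i=\omega_l\ne j$. This letter does not occur in $\omega'$ within $[k_0,l+H]$, so
$$z_i\le-w_l+W_{l+H},\qquad z_j\ge-W_{l+1}.$$
In both cases, (4) gives $z_i-z_j\le-4\epsilon$. ∎

We define the dataset
$$X=\{\theta(\omega')+\tfrac12e_j:\ (\omega',j)\text{ is accepted}\}\subset\mathbb B .$$
It is nonempty: take $\omega'_1\neq\omega_1$ and $j$ absent from the first $H$ letters of $\omega$.

Consider a data point $x=\theta(\omega')+\frac12e_j$. The function $v_{x,j}$ is $\frac12$ plus the score of the probe. For $j'\ne j$, we have $v_{x,j'}\le v_{\theta(\omega'),j'}\le v_{\theta,j'}+\frac14$, since $\|\theta-\theta(\omega')\|_{\rm tr}\le\frac14$. Thus
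$$f_X=\max\Big\{\tfrac12+\max_{\text{accepted}}v_{\theta(\omega'),j},\ G\Big\},\qquad\text{where}\quad G\le\tfrac14+\max_jv_{\theta,j}.\tag{5}$$
By Claim 14, $f_X(\theta)\le\frac12-4\epsilon$.

Fix a deterministic method making $T\le ND/40$ calls. We simulate its oracle while revealing a prefix of $\omega$, initially empty. The simulation stops if the whole word is revealed. Call a probe *live* if it is not rejected within the revealed prefix.

At a query $t$, select the live probe with the greatest score along $t+(s,\dots,s^N)$ for small $s$, breaking ties in a fixed order. Then *check* it:

- If it is accepted, answer with the value and gradient of $\frac12$ plus its score.
- If it is rejected, reveal $\omega$ up to the position of rejection and select again.

These answers are correct. Every accepted probe is live, and so are all probes $(\omega,j)$ until the simulation stops. Consider the open cell entered by the curve, on which all scores are linear and have a fixed order. There the selected score is at least every accepted score, and at least $\max_jv_{\theta,j}\ge0$. If the selected probe is accepted, (5) shows that $f_X$ equals $\frac12$ plus its score on this cell. In particular $f_X(t)\ge\frac12$, so no answered query succeeds.

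Let $d_n$ be the length of the prefix after $n$ checks, or at termination if that comes first.

**Claim 15.** $\mathbb E\,2^{d_n}\le(1+10/N)^n$.

*Proof.* Condition only on a prefix of length $d<D$, and fix a live probe $(\omega',j)$. Rejection at position $d+g$ requires the next $g-1$ positions to be expected, and the following letter to be $j$ or $\omega'_D$. Each position is expected with conditional probability at most $(2H+1)/(7N/8)\le1/4$. Hence
$$\sum_{g\ge1}2^g\,\mathbb P(\text{rejection at }d+g\mid\omega_1,\dots,\omega_d)\le\sum_{g\ge1}2^g\,4^{1-g}\,\frac{16}{7N}\le\frac{10}N.\tag{6}$$

For $I\subset[n]$, consider a modified simulation which treats all checks outside $I$ as accepted, without looking at $\omega$. Give it weight $2^{\text{final prefix length}}$ if all checks in $I$ take place and are rejections, and weight $0$ otherwise.

In this simulation, the probe at each check in $I$ is a function of the revealed prefix alone. Applying (6) successively bounds the expected weight by $(10/N)^{|I|}$. The true simulation agrees with the modified one when $I$ is its actual set of rejections. Summing over all $I$ proves the claim. ∎

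Take $n=T+D\le ND/20$. By Markov's inequality and $D\ge4$,
$$\mathbb P(d_n=D)\le e^{D/2}\,2^{-D}<\tfrac12 .$$
Each rejection lengthens the prefix. If $d_n<D$, there were fewer than $D$ rejections, so all $T$ queries were answered and the method failed. Averaging over the random choices of a randomized method gives a dataset on which it fails with probability more than $1/2$. Lemma 12 completes the proof. ∎

**Remark 16.** The dataset above is exponentially large. Against a deterministic method, we may keep only the at most $T$ data points used in the answers. This preserves the answers and cannot increase the minimum. The deterministic bound therefore holds for datasets of size polynomial in $N$ and $\log(1/\epsilon)$.

### 4.3 Parallel Methods

A *$B$-parallel* method submits up to $B$ queries in each round. To resist it, we mask a small random set behind a symmetric function, an idea familiar from submodular lower bounds (Svitkina and Fleischer, 2011).

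**Theorem 17.** *Let $\epsilon\le1/N$ and $\log(NB)\le N/200$. Suppose a randomized $B$-parallel method using the local oracle succeeds with probability at least $2/3$ on every admissible function. Then its worst-case number of rounds is at least*
$$\frac{c\,N^2\log(1/\epsilon)}{\log N\,\log^2(NB)}.$$

*Proof.* Take the weights of Lemma 12 and set
$$r=\lceil4\log(NB)\rceil,\qquad P=\lfloor D/r\rfloor\ge1,\qquad\tau=\lfloor N/(8r)\rfloor\ge1 .$$
We build a spaced word in $P$ phases. In phase $p$, choose a uniformly random $r$-subset $R_p$ of the letters absent from the last $2H$ positions, and append its elements. Also choose a uniformly random ordering $j_1,\dots,j_{N-r}$ of $[N]\setminus R_p$. After the last phase, extend the word arbitrarily to a spaced word $\omega$ of length $D$.

In phase $p$, write
$$y=t+\sum_{k\le(p-1)r}w_ke_{\omega_k},$$
and let $m_j(y)$ be the $\lceil N/2\rceil$th smallest of the entries $y_i$ with $i\ne j$. For $j\notin R_p$, define the constraint
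$$v_{p,j}(t)=\min\Big\{m_j(y),\ \max_{i\in R_p}y_i+2\epsilon\Big\}-y_j+2\epsilon .$$
At $t=\theta(\omega)$, we have $\max_{i\in R_p}y_i\le-w_{pr}$ and $y_j\ge-W_{pr+1}$. So $v_{p,j}(\theta(\omega))\le0$ by (4).

Order the constraints by phase, and within each phase by its random ordering. Let $f$ be the resulting function (1), and fix a deterministic method.

**Claim 18.** *Condition on the choices before phase $p$. Suppose they determine the first $\rho$ rounds and their answers. Then there is an event of probability at least $3/4$, determined by phase $p$, on which the next $\tau$ rounds are unsuccessful and are determined by the first $p$ phases.*

*Proof.* Put $v^0_j=m_j(y)-y_j+2\epsilon$. Consider an auxiliary run whose round $\rho+m$ is answered from (1) using only the earlier phases and the first $mr$ constraints of phase $p$, with $v^0_j$ in place of $v_{p,j}$. Its queries in that round depend only on $J=(j_1,\dots,j_{(m-1)r})$.

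Fix such a query. Call the indices of the $\lceil N/2\rceil$ smallest entries of $y$ *low*, breaking ties by index, and call the others *high*.

Given $J$, the set $R_p$ is a uniform $r$-subset of at least $3N/4$ letters. It has no high element with probability at most $(3/4)^r$. Given $J$ and $R_p$, the next $r$ indices in the ordering are all high with probability at most $(3/4)^r$. Over all queries in the $\tau$ rounds, these events have total probability at most $2\tau B(3/4)^r\le1/4$.

Suppose that none occurs. A high element of $R_p$ gives $\max_{i\in R_p}y_i\ge m_j(y)$ for all $j$, so $v_{p,j}=v^0_j$ near the query. A low index $j_a$ with $a\le mr$ gives $v^0_{j_a}\ge2\epsilon$. By Lemma 9, the auxiliary answer is the true answer and the query is unsuccessful. Induction over the rounds shows that the two runs agree. ∎

Start with $\rho=0$ and apply the claim to each phase in turn. Increase $\rho$ by $\tau$ when the event holds, and leave it unchanged otherwise. The hypothesis of the claim is preserved in both cases.

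The event fails for at most $P/4$ phases in expectation. By Markov's inequality, the first $\tau P/2$ rounds are unsuccessful with probability at least $1/2$. Since $\tau P\ge cND/r^2$, the theorem follows from Lemma 12 by averaging over the method's random choices. ∎

### 4.4 Conic Feasibility with Unknown Scales

Lemma 10 also has a consequence for classical convexity. Let $C\subset\mathbb R^N_{>0}$ be a convex cone containing a box $\prod_i[u_i,2u_i]$, for some unknown $u\in[1,R]^N$. Given $y\in\mathbb R^N_{>0}$, a *separation oracle* either confirms that $y\in C$, or returns $a$ with $\langle a,y\rangle\le0<\langle a,z\rangle$ for all $z\in C$.

**Corollary 19.** *If $\log R\ge N^2$, the deterministic oracle complexity of finding a point of $C$ is $\Theta(N^2\log\log R)$.*

*Proof.* The upper bound is the centerpoint method (see Basu and Oertel, 2017). Take as candidates the vectors whose entries are powers of $2$ in $[1,2R]$, rescaled to have sum $1$ and counted with multiplicity. There are at most $(\log_2R+2)^N$ of them, and one lies in $C$.

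By Rado's theorem (1946), the convex hull of a finite multiset in dimension $N-1$ has a point such that every closed halfspace containing it contains at least a fraction $1/N$ of the multiset. An unsuccessful query at that point eliminates at least this fraction. Hence $O(N^2\log\log R)$ calls suffice.

For the lower bound, let $M=\lfloor\log R/\log(2N)\rfloor+1$ and $q=7$. Lemma 10 applies for large $N$, and $M\ge\sqrt{\log R}$. Given a query $y$, define $t$ by $y_i=(2N)^{M-1-Mt_i}$. Obtain $j$ from Lemma 10 and return the functional
$$\langle a,z\rangle=\sum_iz_i/y_i-Nz_j/y_j,$$
which vanishes at $y$.

Let $\theta$ be the final point supplied by the lemma. Put $u_i=(2N)^{M-1-M\theta_i}\in[1,R]$, and let $C$ be the cone over $\prod_i[u_i,2u_i]$. For each query, some $i\ne j$ has $u_i/y_i\ge2Nu_j/y_j$. Therefore $z_i/y_i\ge Nz_j/y_j$, and hence $\langle a,z\rangle>0$, for all $z\in C$. All of the $\Omega(N^2\log M)$ answers were valid separations. ∎

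## 5 Conclusion and Discussion

In the absence of plateaus, tropical quasi-convexity is enough for global minimization from gradients. The best deterministic error after $m$ calls is $\exp(-\Theta(m/N^2))$ at high accuracy, compared with $\exp(-\Theta(m/N))$ in the classical case. Up to logarithmic factors, the additional factor of $N$ is already present in tropical linear regression. For general admissible functions, it survives both randomization and parallel evaluation.

Our results concern oracle calls. Median descent keeps exponentially many candidates, and we do not obtain a polynomial time method from gradients alone. The recent algorithms for contractions suggest that one may exist. Our lower bounds also do not restrict methods which read the dataset directly, including stochastic methods which sample individual data points.

Some logarithmic gaps remain. We do not know whether randomization can save the factor $\log N$ separating Theorems 11 and 13. The deterministic complexity is likewise determined only up to this factor when $\epsilon=N^{-1-o(1)}$.
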